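# A Short Proof of Safe Path Following for a Reference Governor with a Non-Retreating Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Li, Duong, and Atanasov, which asserts that a feedback-linearized robot under bounded noise, guided by a reference governor, avoids collisions and approaches the end of a given path. We prove the safety assertion in full. The convergence assertion is false as printed: even on a simple polygonal path with the required clearance, the governor's goal can retreat and the system can cycle forever. We give a short proof of a corrected statement. For a continuous path whose clearance exceeds the steady-state output bound and safety margin, the original governor converges to the end of the path if and only if the path parameter of its goal converges. A governor that remembers its furthest goal does so on every trajectory from a safe initial state. The convergence proof uses one limit and one convex set, and needs no invariance principle.

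## I. Introduction

A geometric planner tells a robot where to go, but not how fast it can go safely. A reference governor settles the second question online. It moves a virtual set point along the plan at a speed limited by the gap between the predicted robot motion and the obstacles. Safety is built into this construction. Progress is harder to prove, because the motion of the set point can itself close the gap.

The subject of this paper is the guarantee of Li, Duong, and Atanasov [1, Thm. 4], whose governor chases the furthest path point in a local safe zone. Their proof follows the governor through phases of moving and waiting and ends with LaSalle's principle. It treats the governor as lying on the path and its goal as advancing. Neither property holds in general, and we show that convergence can fail. The printed statement therefore cannot be proved, and we prove a corrected one.

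Our argument does not follow the phases. If the parameter of the goal has a limit, so does the governor. The output bound then settles, and the safe zone tends to a ball of positive radius around the limiting goal. Such a ball contains later path points unless the path has ended.

### A. Related Work

Arslan and Koditschek [2] introduced the robot-governor construction underlying [1], including the projection of a goal onto a local safe zone. Li, Arslan, and Atanasov [3] use the same furthest-point rule as [1]. The ellipsoidal output bounds come from [4]–[6].

İşleyen, van de Wouw, and Arslan [7] analyze a noise-free governor that follows a Lipschitz, asymptotically stable vector field. Our safety proof uses their idea of returning to the last time the governor could move [7, Prop. 1]. Their convergence proof assumes that the vector field reaches the goal, and then applies a converse Lyapunov theorem and LaSalle's principle. We need none of these three ingredients.

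Arslan's time governor [8] and the path feasibility governor of Zhang, Liu, and Liao-McPherson [9] advance a path parameter and keep the set point on the path. Monotone progress, and the argument that a settled system permits a further step, are standard ideas for reference governors [10], and we use both. The set point of [1] cuts corners, however, so it does not automatically have the clearance of the path. We handle this with the convexity of a power cell, a tool used for navigation in [11].

### B. Contributions

This work makes two contributions. First, we give short, self-contained proofs of safety (Thm. 1) and of the corrected convergence statement (Thm. 2). They cover both output bounds of [1], every governor gain, and every admissible disturbance, and they invoke no result of [1]. Second, we show by counterexamples that none of our three corrections can be omitted (Props. 1 and 2). The corrections concern retreating goals, the continuity of the path, and a misplaced eigenvalue factor.

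## II. Notation

For a positive definite matrix $S$, write $\|q\|_S=(q^\top Sq)^{1/2}$ and $d_S(q,\mathcal A)=\inf_{a\in\mathcal A}\|q-a\|_S$. The Euclidean norm is $\|\cdot\|$. A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ that satisfies its differential equation almost everywhere.

## III. Problem Statement

Let $\mathcal O\subset\mathbb R^m$ be a nonempty obstacle set that includes everything outside the workspace, and let $\mathcal F=\mathbb R^m\setminus\mathcal O$. The theorem of [1] concerns the feedback-linearized robot-governor system
$$
\dot z=A(z-C^\top g)+Bw,\qquad \dot g=u_g,\qquad y=Cz. \tag{1}
$$
Here $z\in\mathbb R^n$ is the robot state, $y\in\mathbb R^m$ is its output, and $g\in\mathbb R^m$ is the governor. We omit the bars and tildes used in [1] and keep its setting.

**Assumption 1.** $A$ is Hurwitz, $(A,B)$ is controllable, and $CC^\top=I$. The disturbance $w$ is measurable, with $\|w(t)\|\le1$.

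The tracking error $e=z-C^\top g$ satisfies $Ce=y-g$. A matrix $S\succ0$, a margin $\epsilon_E>0$, and a gain $k_g>0$ are fixed throughout.

**Problem 1.** Given a path $r:[0,1]\to\mathcal F$ and a governor policy $u_g$, show that $y$ stays in $\mathcal F$ and approaches a neighborhood of $r(1)$ whose size is set by the disturbance.

## IV. Output Bounds for Regulation

Let $\mathcal P$ be any nonempty family of matrices $P\succ0$, each of which satisfies, for some $\alpha>0$,
$$
\begin{bmatrix}A^\top P+PA+\alpha P&PB\\ B^\top P&-\alpha I\end{bmatrix}\preceq0. \tag{2}
$$
Let $\ell(P)=\lambda_{\max}(S^{1/2}CP^{-1}C^\top S^{1/2})$. This is the least constant such that $\|Ce\|_S^2\le\ell(P)\|e\|_P^2$ for all $e$. Define the *output bound*
$$
\delta(e)=\inf_{P\in\mathcal P}\ \ell(P)\max\{1,\|e\|_P^2\},\qquad \delta_0=\delta(0). \tag{3}
$$
By definition, $\delta(e)\ge\delta_0$ and $\delta(e)\ge\|Ce\|_S^2$.

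Both bounds of [1] have this form, with $\alpha$ ranging over the positive numbers for which $A+\frac\alpha2I$ is Hurwitz.

- The *Lyapunov-equation bound* is (3) with $\mathcal P=\{Q_\alpha^{-1}\}$, where $AQ_\alpha+Q_\alpha A^\top+\alpha Q_\alpha+\alpha^{-1}BB^\top=0$. A Schur complement gives (2).
- The *SDP bound* minimizes $\ell(P)$ subject to (2) and $\|e\|_P\le1$. It equals (3) with $\mathcal P$ the set of all solutions of (2), because dividing $P$ by a number $\beta\ge1$ preserves (2) and multiplies $\ell(P)$ by $\beta$.

**Lemma 1.** *Along any trajectory of (1):*

*(a) If $g$ is constant on $[t_1,t_2]$, then $\|y(t_2)-g(t_2)\|_S^2\le\delta(e(t_1))$.*

*(b) If $g(t)$ converges, then $\delta(e(t))\to\delta_0$.*

*Proof.* See Appendix A.

## V. Safe and Stable Tracking

We first recall the governor of [1].

**Definition 1.** The *free energy* and the *local safe zone* are
$$
\Delta E=d_S^2(g,\mathcal O)-\delta(e)-\epsilon_E,\qquad \mathcal{LS}=\{q:\|q-g\|_S\le\rho\},
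$$
where $\rho=\sqrt{\max\{0,\Delta E\}}$. A state is *safe* if $\Delta E>0$ and $\mathcal{LS}$ meets the path.

**Definition 2.** When $\mathcal{LS}(t)$ meets the path, let $\sigma^*(t)$ be the largest $\sigma$ with $r(\sigma)\in\mathcal{LS}(t)$. The *original policy* is
$$
u_g=k_g\big(r(\sigma^*)-g\big). \tag{4}
$$

A trajectory of (4) is understood to have $\sigma^*$ defined at all times. When the safe zone shrinks, $\sigma^*$ may decrease or cease to exist. Storing one number removes both problems.

**Definition 3.** Let $\mathcal T\subseteq[0,\infty)$ be an unbounded set of update times containing $0$. For a safe initial state, let $\hat\sigma(t)$ be the supremum of the values taken by $\sigma^*$ on $\mathcal T\cap[0,t]$. The *non-retreating policy* is
$$
u_g=k_g(\bar g-g), \tag{5}
$$
where $\bar g$ is the point of $\mathcal{LS}$ nearest to $r(\hat\sigma)$ in the norm $\|\cdot\|_S$.

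With $\mathcal T=[0,\infty)$, policies (4) and (5) give the same input for as long as $\sigma^*$ exists and does not decrease. This is the behavior described in the proof in [1]. Both policies stop the governor when $\Delta E\le0$, which is all that safety requires.

**Theorem 1.** *Consider a trajectory of (1) with $\Delta E(0)>0$, under any policy that has $u_g=0$ whenever $\Delta E\le0$. Then, for all $t\ge0$,*
$$
\|y(t)-g(t)\|_S^2\le d_S^2(g(t),\mathcal O)-\epsilon_E, \tag{6}
$$
*and hence $y(t)\in\mathcal F$.*

*Proof.* See Appendix B.

**Theorem 2.** *Suppose that $r$ is continuous and*
$$
\min_{\sigma\in[0,1]}d_S^2(r(\sigma),\mathcal O)>\delta_0+\epsilon_E. \tag{7}
$$
*Consider a trajectory of (1) from a safe initial state. Suppose that either*

*(i) it follows the original policy (4) and $\sigma^*(t)$ has a limit, for example because it is eventually nondecreasing, or*

*(ii) it follows the non-retreating policy (5).*

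*Then $y(t)\in\mathcal F$ for all $t\ge0$, $\sigma^*(t)=1$ for all large $t$, $g(t)\to r(1)$ exponentially, and*
$$
\limsup_{t\to\infty}\|y(t)-r(1)\|_S^2\le\delta_0. \tag{8}
$$
*Conversely, under (4), $g(t)\to r(1)$ only if $\sigma^*(t)$ has a limit.*

*Proof.* See Appendix C.

Like the theorem in [1], these are statements about every trajectory. Appendix F shows that trajectories of (5) exist when the updates are periodic. We make no existence claim for continuous updates.

## VI. Evaluation of the Original Statement

Write $\lambda=\lambda_{\min}(S)$. As printed, [1, Thm. 4] differs from Thm. 2 in three ways:

1. It asserts convergence under (4) with no condition on $\sigma^*$.
2. It has $\lambda(\delta_0+\epsilon_E)$ on the right of (7) and $\delta_0/\lambda$ on the right of (8).
3. It allows piecewise-continuous paths.

Each difference alone makes the statement false, for both output bounds of [1].

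### A. A Retreating Goal

**Proposition 1.** *There is a planar single-integrator robot, with $S=I$, one point obstacle, and a simple polygonal path satisfying (7) and $r(0)=y(0)$, for which the following holds. For some admissible disturbance, (1) and (4) have a periodic trajectory that consists of safe states and satisfies $\|y(t)-r(1)\|>7$ for all $t$, although $\delta_0=1/4$.*

*Proof.* See Appendix D.

In this example the governor sees the end of the path and heads for it. Its safe zone then shrinks and loses the end point. The governor falls back on an early part of the path, which leads it to the same sighting again.

### B. Scaling and Continuity

**Proposition 2.** *Under either policy, the printed goal region can be missed when $\lambda>1$, the printed clearance can be insufficient when $\lambda<1$, and convergence can fail for a path with a jump when $S=I$.*

*Proof.* See Appendix E.

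The constants in (7) and (8) equal the printed ones when $\lambda=1$. This includes both matrices used in the evaluation in [1]. For $\lambda>1$ our clearance hypothesis is weaker than the printed one, and for $\lambda<1$ our goal region is smaller. For every $S$, (8) gives the Euclidean estimate $\limsup\|y-r(1)\|^2\le\delta_0/\lambda$, which appears to be the intended role of $\lambda$.

## VII. Conclusion

This paper gave short proofs of safety and of a corrected convergence theorem for the governor of [1]. Safety holds as originally claimed. For a continuous path with clearance (7), the original governor reaches the end exactly when the parameter of its goal converges. This condition can fail, and remembering the furthest goal restores convergence. We leave open which restrictions on the gain or the path would make the memory unnecessary.

## Appendix A: Proof of Lemma 1

Let $\dot\xi=A\xi+Bw$ and $P\in\mathcal P$. Evaluating (2) on the vector $(\xi,w)$ gives $\frac{d}{dt}\|\xi\|_P^2\le\alpha(1-\|\xi\|_P^2)$. Hence $\max\{1,\|\xi\|_P^2\}$ is nonincreasing.

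(a) While $g$ is constant we may take $\xi=e$. Thus $\|Ce(t_2)\|_S^2\le\delta(e(t_2))\le\delta(e(t_1))$.

(b) Let $g\to g_\infty$ and take $\xi(0)=0$, so that $\|\xi\|_P\le1$ at all times. The vector $\zeta=z-C^\top g_\infty-\xi$ obeys $\dot\zeta=A\zeta+AC^\top(g_\infty-g)$. Since $A$ is Hurwitz and the input tends to zero, $\zeta\to0$, and so $e-\xi\to0$. Therefore $\limsup\delta(e)\le\ell(P)$ for every $P\in\mathcal P$. The infimum of these bounds is $\delta_0$, and $\delta\ge\delta_0$. ∎

## Appendix B: Proof of Theorem 1

Fix $t$. Let $J=\{t'\in[0,t]:\Delta E(t')>0\}$, which contains $0$, and let $\tau=\sup J$. Denote by $y_{t'}$ the output that the same signal $w$ would produce at time $t$ if the governor were frozen from time $t'$ on. It depends continuously on $t'$. Also $y_\tau=y(t)$, because $g$ is constant on $[\tau,t]$. For $t'\in J$, Lemma 1(a) gives
$$
\|y_{t'}-g(t')\|_S^2\le\delta(e(t'))<d_S^2(g(t'),\mathcal O)-\epsilon_E .
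$$
Letting $t'\to\tau$ in $J$ yields (6). ∎

## Appendix C: Proof of Theorem 2

Safety follows from Thm. 1. Both policies have the form
$$
\dot g=\kappa(t)\big(r(\sigma(t))-g\big).
$$
In case (i), $\sigma=\sigma^*$ and $\kappa=k_g$. In case (ii), $\sigma=\hat\sigma$ is nondecreasing and $\kappa=k_g\min\{1,\rho/\|r(\sigma)-g\|_S\}$, read as $k_g$ when $g=r(\sigma)$. In both cases $\sigma(t)$ has a limit $\sigma_\infty$. Put $p=r(\sigma_\infty)$ and $c=\delta_0+\epsilon_E$.

*Step 1: The safe zone converges.* With $K(t)=\int_0^t\kappa$,
$$
g(t)=e^{-K(t)}\Big(g(0)+\int_0^t\kappa e^{K}\,r(\sigma)\,dt'\Big)
$$
is a weighted average of $g(0)$ and the past goals. If $K$ is bounded, this expression converges. If $K\to\infty$, the weight of every bounded time interval tends to zero, so $g\to p$. In either event $g$ has a limit $g(\infty)$, and Lemma 1(b) gives
$$
\Delta E(t)\to E:=d_S^2(g(\infty),\mathcal O)-c .
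$$

*Step 2: Its limiting radius is positive.* If $g(\infty)=p$, then $E>0$ by (7). This covers case (i). In case (ii) with $g(\infty)\ne p$, it suffices to show that $g(\infty)$ lies in
$$
\mathcal V=\{x:\ \|x-p\|_S^2+c\le\|x-o\|_S^2\ \text{ for all }o\in\mathcal O\},
$$
since then $E\ge\|g(\infty)-p\|_S^2>0$. The terms quadratic in $x$ cancel, so $\mathcal V$ is convex. It contains $p$ by (7).

Choose $\tau_j\in\mathcal T$ with $\sigma^*(\tau_j)\to\sigma_\infty$ and $\tau_j\to\tau\in[0,\infty]$. At each time $\tau_j$,
$$
\|g-r(\sigma^*)\|_S^2+c\le d_S^2(g,\mathcal O).
$$
This follows from $\delta\ge\delta_0$ if $\Delta E>0$, and otherwise from $g=r(\sigma^*)$ and (7). Passing to the limit gives $g(\tau)\in\mathcal V$, which is the claim if $\tau=\infty$. If $\tau<\infty$, then $\hat\sigma(t)=\sigma_\infty$ for all $t>\tau$. So $g(\infty)$ lies on the segment from $g(\tau)$ to $p$, and hence in $\mathcal V$.

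*Step 3: The path has ended.* Since $\rho\to\sqrt E>0$ and $r(\sigma)-g$ is bounded, $\liminf\kappa>0$. Thus $K\to\infty$ and $g\to p$. For all large $t$, $\mathcal{LS}(t)$ therefore contains the ball of radius $\sqrt E/2$ about $p$. If $\sigma_\infty<1$, continuity puts some $r(\sigma')$ with $\sigma'>\sigma_\infty$ in this ball. Then $\sigma(t)\ge\sigma'$ for all large $t$, a contradiction.

Hence $p=r(1)$, and eventually $\sigma=\sigma^*=1$ and $\dot g=k_g(r(1)-g)$. Finally, $\|y-g\|_S^2\le\delta(e)\to\delta_0$, which gives (8).

For the converse, suppose $g\to r(1)$. By Lemma 1(b) and (7), $\rho$ has a positive limit, so $\sigma^*=1$ eventually. ∎

## Appendix D: Proof of Proposition 1

Take $k_g=1$, $C=S=I$, and, for a small $a>0$,
$$
\dot y=a\big(g-y+\tfrac12w\big),\qquad y\in\mathbb R^2. \tag{9}
$$
Both bounds of [1] equal $\delta(e)=\max\{\frac14,\|e\|^2\}$. Indeed, the choice $\alpha=a$, $P=Q_a^{-1}=4I$ gives this value. No smaller value is possible, by Lemma 1(a) applied with a constant unit disturbance.

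Let $\mathcal O=\{o\}$ with $o=(-\frac12,-\frac{15}2)$, and let $b=(\frac52,1)$. The robot will stay near $b$. The governor will circle the triangle with vertices $v_0=(0,0)$, $v_1=(4,0)$, $v_2=(4,3)$, in this order. Let $\gamma(s)$ be the periodic arc-length parametrization of its perimeter, with $\gamma(0)=(2,0)$.

*The limiting motion.* The perimeter is at distance $0.7>\frac12$ from $b$. So for $y=b$ and $\epsilon_E=97/4$, the free energy on it is
$$
\theta=\|g-o\|^2-\|g-b\|^2-\tfrac{97}4=25+6g_1+17g_2 .
$$
The radii at $v_0,v_1,v_2$ are $5,7,10$. Define a speed $\nu(s)$ equal to $\sqrt\theta$ on the edges $v_0v_1$ and $v_1v_2$, and to $\|\gamma\|+5$ on $v_2v_0$. Integrating edge by edge gives
$$
\oint\frac{ds}{\nu}=\frac23+\frac6{17}+\ln2,\qquad
\oint\frac{\gamma\,ds}{\nu}=\Big(\frac{34}{27}+\frac{24}{17},\ \frac{144}{289}\Big)+(1-\ln2)(4,3).
$$
The quotient is the time average $\mu\approx(2.276,\,0.828)$, and $\|\mu-b\|<0.3$. By the choice of $\mu$, the function $Y(s)=\int_0^s(\gamma-\mu)/\nu$ is periodic.

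*The exact data.* Place the robot at $b+aY(s)$ when the governor is at $\gamma(s)$. For small $a$ the free energy is
$$
\theta_a(s)=\|\gamma-o\|^2-\|\gamma-b-aY\|^2-\epsilon_E .
$$
Let $\rho_i$ be its square root at $v_i$. The difference $D$ between the values of $\theta_a$ at $v_2$ and $v_0$ does not depend on $\epsilon_E$, and tends to $75$ as $a\to0$. Choose $\epsilon_E$ so that $\rho_0=(D-25)/10$. Then $\rho_2=\rho_0+5$ exactly. As $a\to0$, we have $\epsilon_E\to97/4$ and $\theta_a\to\theta$ in $C^1$ on each closed edge.

Put $q_1=(4,\rho_1)$ and $q_2=-\rho_0(\frac45,\frac35)$. Let $r$ be the simple polygonal path with successive vertices
$$
b,\ (2,0),\ (12,0),\ (12,\rho_1),\ q_1,\ (4,14),\ (-8,14),\ (-8,-6),\ q_2 .
$$
Its last segment lies on a line at distance $5.7$ from $o$. The other segments are at distance at least $7.5$. Since $\delta_0+\epsilon_E\to24.5<5.7^2$, condition (7) holds for small $a$.

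*The projected goal.* The point $q_i$ lies in $\mathcal{LS}$ exactly when $\psi_i=\theta_a-\|\gamma-q_i\|^2\ge0$. As $a\to0$, these functions have the following $C^1$ limits.

| Edge | Governor | Limits |
|---|---|---|
| $v_0v_1$ | $(x,0)$, $0\le x\le4$ | $\psi_1=-(4-x)(10-x)$, $\ \psi_2=-x(x+2)$ |
| $v_1v_2$ | $(4,x)$, $0\le x\le3$ | $\psi_2=-(3-x)(8-x)$ |
| $v_2v_0$ | $x\,(4,3)$, $0\le x\le1$ | $\psi_2=25x(1-x)$ |

All zeros in these ranges are simple and occur at vertices. By construction they remain exact zeros for $a>0$. Hence, for small $a$, the signs on the open edges are those of the limits. Likewise, $\rho$ is strictly increasing along the first two edges.

On the last segment of the path, the point nearest to any $\gamma(s)$ is $q_2$. So $\mathcal{LS}$ misses that whole segment when $\psi_2<0$. The goal on each open edge is now determined.

- On $v_0v_1$, the zone lies in $\{-8<x_1<12,\ x_2<\rho_1\}$ and $\psi_2<0$. It misses the path from $(12,0)$ on, so $r(\sigma^*)=g+(\rho,0)$.
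- On $v_1v_2$, the zone lies in $\{x_1>-8,\ x_2<14\}$ and $\psi_2<0$. It misses the path from $(4,14)$ on. Since $\rho>\rho_1$, we get $r(\sigma^*)=g+(0,\rho)$.
- On $v_2v_0$, we have $\psi_2>0$, so $r(\sigma^*)=q_2$.

Thus (4) points forward along each edge. Its speed $\nu_a(s)$ is $\sqrt{\theta_a}$ on the first two edges and $\|\gamma\|+\rho_0$ on the third. This speed is continuous and positive, and it tends uniformly to $\nu$.

*The disturbance.* Let $\dot s=\nu_a(s)$ with $s(0)=0$, and set $g=\gamma(s)$ and $y=b+aY(s)$. This periodic motion consists of safe states and satisfies (4) except at the isolated times when $g$ is at a vertex. It satisfies (9) with
$$
\tfrac12w=\frac{\nu_a}{\nu}(g-\mu)-g+y .
$$
As $a\to0$, the right side tends uniformly to $b-\mu$, whose norm is below $0.3$. So $\|w\|<1$ for small $a$. Finally, $\|y-q_2\|$ tends uniformly to $\|b+(4,3)\|>7$. ∎

## Appendix E: Proof of Proposition 2

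Take the scalar robot $\dot y=g-y+w$, with $w\equiv1$, $S=\lambda$, and $\mathcal O=\{0\}$. As in Appendix D, both bounds equal $\delta(e)=\lambda\max\{1,e^2\}$. The printed clearance condition is $r^2>\lambda+\epsilon_E$, and the printed goal region is $\lambda(y-r(1))^2\le1$.

For $\lambda>1$, take a constant path far from $0$. Then $g\equiv r(1)$, $y\equiv r(1)+1$ is a safe equilibrium outside the printed goal region.

For $\lambda=1/4$, take $\epsilon_E=35/4$ and the straight path from $7$ to $4$. The printed clearance condition holds, and $y(0)=g(0)=7$ is safe. Since $\Delta E\le g^2/4-9$, the governor cannot pass below $6$. Hence $y\ge7$ and $\lambda(y-4)^2\ge9/4$ at all times.

For $\lambda=\epsilon_E=1$, let $r=3$ on $[0,\frac12]$ and $r=-3$ on $(\frac12,1]$. Condition (7) holds, and $y(0)=g(0)=3$ is safe. Thm. 1 keeps $y$ positive, so $|y-r(1)|>3$ at all times. ∎

## Appendix F: Existence under Periodic Updates

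By Appendix A, every ellipsoid $\{\|e\|_P\le1\}$ with $P\in\mathcal P$ contains all states of $\dot\xi=A\xi+Bw$ reachable from the origin. By controllability, these states include a Euclidean ball of some radius $R>0$ about the origin. Thus $\|e'\|_P\le\|e'\|/R$ for all $e'$ and all $P\in\mathcal P$, and
$$
\delta(e+e')\le(1+\|e'\|/R)^2\,\delta(e).
$$
Exchanging $e$ and $e+e'$ shows that $\delta$ is continuous.

Now let $r$ be continuous and $\mathcal T=\{0,h,2h,\dots\}$ with $h>0$. Between updates $\hat\sigma$ is constant, so the right side of (1) under (5) is continuous in the state, measurable in time, and of at most linear growth. Carathéodory's existence theorem gives a solution on each update interval. Joining these solutions gives a trajectory from every safe initial state. ∎
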